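# Design-uniform geometric ergodicity for Bayesian shrinkage models: a Diophantine obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence bounds of Pal and Khare (2014) for the Normal-Gamma and Dirichlet-Laplace Gibbs samplers deteriorate as the norm of the design matrix grows. We determine when such deterioration is unavoidable. Let $a$ be the shape hyperparameter, and put $s=2a$ for the first model and $s=a$ for the second. For a fixed response vector and fixed hyperparameters, the $L^2$ relaxation time is bounded over all $n\times p$ designs if and only if $s$ is not a fraction $r/k$ with $1\le r\le n$ and $r<k\le p$. At these fractions, the worst-case relaxation time grows as the squared logarithm of the norm of the design. For $s<1$ and data with a bounded signal statistic, we bound the worst-case relaxation time from both sides in terms of the rational approximations of $s$. In that setting, if $s$ is irrational and $n=p$, its upper growth exponent in $p$ is exactly $2\iota(a)-1$, where $\iota(a)$ is the irrationality exponent of $a$.

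**MSC 2020 subject classifications:** Primary 60J05, 60J22; secondary 62F15, 11J82.

**Keywords and phrases:** Bayesian shrinkage, Diophantine approximation, geometric ergodicity, isoperimetry, Markov chain Monte Carlo.

## 1. Introduction

Continuous shrinkage priors are a standard tool for sparse regression, and their posteriors are usually explored by Gibbs sampling. We consider the model

$$
y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I_n),\qquad \beta\mid\tau,\sigma^2\sim N_p(0,\sigma^2D_\tau),\qquad \sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi),
$$

where $\alpha,\xi>0$, $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$, and the $\tau_j$ are i.i.d. In the Normal-Gamma model of Griffin and Brown (2010), $\tau_j\sim\text{Gamma}(a,b)$. In the Dirichlet-Laplace model of Bhattacharya et al. (2015), $\tau_j=\psi_jT_j^2$ with independent $\psi_j\sim\text{Exp}(1/2)$ and $T_j\sim\text{Gamma}(a,1/2)$. Here $T_j$ is the product of the global scale and the $j$th Dirichlet weight. We treat the models together by setting

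$$
s=2a\quad\text{(Normal-Gamma)},\qquad s=a\quad\text{(Dirichlet-Laplace)}.
$$

Pal and Khare (2014) study the following sampler for the posterior distribution $\Pi$.

**One iteration of the Gibbs sampler:**

1. Draw $\sigma^2$ given $(\beta,\tau,y)$.
2. Draw $\tau$ given $(\beta,\sigma^2,y)$.
3. Draw $\beta$ given $(\tau,\sigma^2,y)$.

In the Dirichlet-Laplace model, step 2 draws $T$ and then $\psi$; see Gruber et al. (2025) on the importance of this order.

Let $P$ be the Markov operator and $\|P\|$ its norm on the mean-zero functions in $L^2(\Pi)$. We define the *relaxation time* by $t(X,y)=1/(1-\|P\|)$. From a start with a square-integrable density relative to $\Pi$, the total variation error after $m$ steps is $O(e^{-m/t(X,y)})$. The asymptotic variance in the Markov chain CLT satisfies $\operatorname{AV}(h)\le 2t(X,y)\operatorname{Var}_\Pi h$.

For $n\ge3$, and with a lower restriction on $a$ in the Dirichlet-Laplace case, Pal and Khare prove that

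$$
\|P^m(x,\cdot)-\Pi\|_{TV}\le M_0(x)\gamma^m \tag{1.1}
$$

for every design $X$, with $\gamma<1$ and $M_0\in L^1(\Pi)$. Their key device is a drift function containing negative powers of the $|\beta_j|$. These terms bring $\lambda_X$, the largest eigenvalue of $X^TX$, into the constants. As a result, their bound on $1/(1-\gamma)$ grows exponentially in a power of $\lambda_X$. No such terms are needed for the Bayesian lasso (Khare and Hobert, 2013). This raises the question of whether the dependence on $\lambda_X$ belongs to the sampler or only to the proof.

The answer depends on the arithmetic of $a$. Let

$$
\mathcal F_{n,p}=\{r/k:\ r,k\in\mathbb Z,\ 1\le r\le n,\ r<k\le p\}.
$$

**Theorem 1.1.** *Fix $n,p\ge1$, $y\in\mathbb R^n$ and the hyperparameters. For either sampler,*

$$
\sup_{X\in\mathbb R^{n\times p}}t(X,y)<\infty\quad\Longleftrightarrow\quad s\notin\mathcal F_{n,p}.
$$

*If $s\in\mathcal F_{n,p}$, then the suprema of $t(X,y)$ and of $\sup_h\operatorname{AV}(h)/\operatorname{Var}_\Pi h$ over $\{X:\lambda_X\le\Lambda\}$ are both of exact order $\log^2\Lambda$ as $\Lambda\to\infty$.*

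For $p\ge2$, the customary Dirichlet-Laplace choices $a=1/2$ and $a=1/p$ are both exceptional.

To let the dimensions vary, write $\hat y$ for the projection of $y$ on the column space of $X$, and define the signal statistic

$$
\omega(X,y)=\frac{(n/2+\alpha)\,|\hat y|^2}{2\xi+|y-\hat y|^2}.
$$

Fix $\omega_0\ge0$. Let $t^*_{n,p}(\Lambda)$ be the supremum of $t(X,y)$ over data with $\omega(X,y)\le\omega_0$ and $\lambda_X\le\Lambda$. Put

$$
N=\min(n,p),\qquad \delta_k=\min_{r\in\{0,\dots,n\}}|sk-r|,\qquad \Delta=\min_{1\le k\le p}\delta_k,
$$

and let $q$ be the smallest $k\ge1$ with $\delta_k=\Delta$. We use the convention $1/0=\infty$.

**Theorem 1.2.** *Let $0<s<1$. There are constants $c,C>0$, depending only on $a,b,\alpha,\omega_0$, such that the following hold for all $n,p\ge1$.*

*(i) Over all designs,*

$$
c\left(\frac q{\Delta^2}+\frac pn\right)\le t^*_{n,p}(\infty)\le C\left(\frac{N\log^2(2N)}{\Delta^2}+\frac pn\right).
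$$

*(ii) For every $\Lambda\ge0$, $t^*_{n,p}(\Lambda)\le C\big(N\log^2(2N+\Lambda)+p/n\big)$. If $s\in\mathcal F_{n,p}$, then $t^*_{n,p}(\Lambda)\ge cN\log^2\Lambda$ for all $\Lambda$ above a threshold depending on $n,p,a,b$.*

For irrational $a$, the irrationality exponent $\iota(a)\in[2,\infty]$ is the supremum of those $\eta$ for which $|a-r/k|<k^{-\eta}$ holds for infinitely many fractions $r/k$. It equals $2$ for almost every $a$, and for every algebraic irrational (Roth, 1955).

**Corollary 1.3.** *Let $s\in(0,1)$ be irrational, and keep $\omega_0$ and the hyperparameters fixed. Then*

$$
\limsup_{p\to\infty}\frac{\log t^*_{p,p}(\infty)}{\log p}=2\iota(a)-1.
$$

*If $\iota(a)=2$, then for each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that, for all $n,p$,*

$$
c_\epsilon(N^{3-\epsilon}+p/n)\le t^*_{n,p}(\infty)\le C_\epsilon(N^{3+\epsilon}+p/n).
$$

A heuristic explains where the fractions come from. For $s<1$, the prior density of $\beta_j$ behaves like $|\beta_j|^{s-1}$ near zero. If $k$ large columns of $X$ have rank $r$, their coefficients are held near a null space of dimension $k-r$. The mass at a small radius $\rho$ in that space is proportional to $\rho^{sk-r}\,d\rho/\rho$. When $sk=r$, the law of $\log\rho$ is flat, and the sampler explores it by a random walk. Most of the work lies in showing that no design produces a substantially worse obstruction.

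Later work on these and related samplers includes Zhang, Khare and Xing (2019), Nishimura and Suchard (2023) and Awadelkarim et al. (2026). These papers establish geometric ergodicity or trace-class properties at a fixed design. Qin and Hobert (2021) prove limitations of drift and minorization as a method, whereas our lower bounds concern the chains themselves. The $p/n$ slowdown caused by the $\sigma^2$ update was identified by Rajaratnam and Sparks (2015). The closest quantitative results are those of Lee and Zhang (2024) and Cui and Qin (2025), who use isoperimetry and conductance for Laplace priors. We use the same general method, but our priors are not log-concave in $\beta$ when $s<1$, so we work with $\log\tau$. The convexity of the log-determinant in such coordinates, and its link with rank conditions, are familiar from Brascamp-Lieb inequalities (Barthe, 1998). We know of no earlier result relating these samplers to rational approximation.

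Section 2 collects notation. Section 3 proves the lower bounds. Section 4 proves the upper bounds and deduces the results above. Section 5 discusses their limits, and the appendix contains three auxiliary facts.

## 2. Notation

Throughout, $\omega(X,y)\le\omega_0$. The constants $c,C$ may change from line to line, and depend only on $a,b,\alpha,\omega_0$. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms. Expectations and $L^2$ norms refer to $\Pi$ unless stated otherwise.

**Conditional distributions.** Let $\nu=n/2+\alpha$ and

$$
A_\tau=X^TX+D_\tau^{-1},\qquad \bar\beta=A_\tau^{-1}X^Ty,\qquad Q_\tau=2\xi+y^T(I+XD_\tau X^T)^{-1}y.
$$

Under $\Pi$:

- $\beta\mid\tau,\sigma^2\sim N_p(\bar\beta,\sigma^2A_\tau^{-1})$, and $\bar\beta^TD_\tau^{-1}\bar\beta\le\bar\beta^TA_\tau\bar\beta\le|\hat y|^2$.
- $\sigma^2\mid\tau\sim\text{Inverse-Gamma}(\nu,Q_\tau/2)$.
- $\sigma^2\mid\beta,\tau\sim\text{Inverse-Gamma}\big(\nu+p/2,\ [Q_\tau+(\beta-\bar\beta)^TA_\tau(\beta-\bar\beta)]/2\big)$.
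- The $\tau_j$ are independent given $(\beta,\sigma^2)$, and the law of $\tau_j$ depends only on $\beta_j/\sigma$.

**Projections.** Let $P_\sigma,P_\tau,P_\beta$ be the conditional expectations that integrate out the indicated block. Then $P=P_\sigma P_\tau P_\beta$, and

$$
\|f\|^2-\|Pf\|^2=\|(I-P_\beta)f\|^2+\|(I-P_\tau)P_\beta f\|^2+\|(I-P_\sigma)P_\tau P_\beta f\|^2. \tag{2.1}
$$

Keeping $(\psi,T)$ in the Dirichlet-Laplace state does not change $\|P\|$, since the enlarged operator is $f\mapsto PE[f\mid\beta,\tau,\sigma^2]$.

**Logarithmic coordinates.** Put $u_j=\log\tau_j$. Write $e^{-\ell}$ for its prior density, and let $g=\ell'+s/2$. For $s<1$, Proposition A1 gives

$$
g>0,\qquad g'\ge g/10. \tag{2.2}
$$

Define

$$
W(u)=\log\det(I+XD_\tau X^T),\qquad V(u)=\sum_{j=1}^p\ell(u_j)+\tfrac12W(u),
$$

and let $\mu$ be the probability measure with density proportional to $e^{-V}$. Expansion in principal minors gives

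$$
e^{W(u)}=\sum_{B\subseteq\{1,\dots,p\}}\det\big((X^TX)_{BB}\big)\prod_{j\in B}e^{u_j}. \tag{2.3}
$$

Thus $W$ is convex, and $\mu$ is log-concave for $s<1$.

The posterior law of $u$ is proportional to $Q_\tau^{-\nu}\mu$. Its law given $\sigma^2$ is proportional to $e^{-Q_\tau/(2\sigma^2)}\mu$. With $Q_0=2\xi+|y-\hat y|^2$, we have $Q_0\le Q_\tau\le Q_0+|\hat y|^2$. Let $G=\{\sigma^2:|\hat y|^2/\sigma^2\le4\omega_0\}$. It follows that

$$
e^{-2\omega_0}\le\frac{\Pi(du)}{\mu(du)},\ \frac{\Pi(du\mid\sigma^2)}{\mu(du)}\le e^{2\omega_0}\qquad(\sigma^2\in G). \tag{2.4}
$$

Since $E\sigma^{-2}\le2\nu/Q_0$, Markov's inequality gives $\Pi(G)\ge1/2$.

## 3. Lower bounds

### 3.1. Test functions

The sampler is not reversible, so we first check that one test function controls three different measures of its speed.

**Proposition 3.1.** *Let $f=f(\tau)$ be a nonzero, mean-zero function in $L^2(\Pi)$, and let $\mathcal R(f)=\|f\|^2/\|f-P_\tau f\|^2$.*

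*(a) $t(X,y)\ge\mathcal R(f)$.*

*(b) If $t(X,y)<\infty$, then $\operatorname{AV}(f)/\|f\|^2\ge\mathcal R(f)$.*

*(c) If $X^Ty=0$ and (1.1) holds with $M_0\in L^1(\Pi)$, then $1/(1-\gamma)\ge\mathcal R(f)$.*

*Proof.* Since $P_\beta f=P_\sigma f=f$, we have $\langle f,Pf\rangle=\|f\|^2-\|f-P_\tau f\|^2$. This proves (a).

For (b), let $h=(I-P)^{-1}f$, so that $\operatorname{AV}(f)=2\langle f,h\rangle-\|f\|^2=\|h\|^2-\|Ph\|^2$. By (2.1),

$$
\|f\|^2=\langle f,h-Ph\rangle=\langle f-P_\tau f,(I-P_\tau)P_\beta h\rangle\le\|f-P_\tau f\|\operatorname{AV}(f)^{1/2}.
$$

For (c), the law of $\beta/\sigma$ given $(\tau,\sigma^2)$ does not depend on $\sigma^2$ when $X^Ty=0$. Hence $P^*=P_\beta P_\tau P_\sigma$ preserves the mean-zero functions of $\tau$. Its restriction $R$ to these functions satisfies $\langle h_1,Rh_2\rangle=\langle h_1,P_\tau h_2\rangle$, so it is positive and self-adjoint. For bounded such $h$, (1.1) gives $\langle h,R^mh\rangle=\langle P^mh,h\rangle=O(\gamma^m)$. Proposition A2 yields $\gamma\ge\|R\|\ge1-1/\mathcal R(f)$. $\square$

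The term $p/n$ comes from a different test function. Take $y=0$, and let $f$ be $\log\sigma^2$ minus its mean. Then $Pf=P_\sigma f$. Let $\Psi'$ be the trigamma function, which satisfies $1/x\le\Psi'(x)\le1/x+1/x^2$. We obtain

$$
t(X,0)\ge\frac{\|f\|^2}{\|f-P_\sigma f\|^2}=\frac{\Psi'(\nu)}{\Psi'(\nu+p/2)}\ge\frac{\nu+p/2}{2\nu}\ge c\,\frac pn. \tag{3.1}
$$

### 3.2. Designs with a flat direction

**Proposition 3.2.** *Let $s<1$, $1\le r<k\le p$ and $|sk-r|\le1/2$. Let $\Gamma$ be a positive semidefinite $k\times k$ matrix of rank $r$ whose principal $r\times r$ minors are all positive. Suppose that $X^TX=\lambda\operatorname{diag}(\Gamma,0)$, and let $f$ be $\sum_{j\le k}u_j$ minus its mean. For $\lambda\ge\lambda_0(\Gamma,a,b)$,*

$$
\mathcal R(f)\ge ck\min\{\log\lambda,\ |sk-r|^{-1}\}^2.
$$

*Proof.* Under $\mu$, the first $k$ coordinates are independent of the others. In Steps 1 and 2 we therefore regard $V$ and $\mu$ as defined on $\mathbb R^k$. We take $\lambda\ge1$. Constants $C'$ depend only on $\Gamma,a,b$.

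**Step 1: the coordinates stay together.** Put $\varrho=\min(s,r/k)$, $\epsilon=\min(\varrho,1-\varrho)$ and $\operatorname{osc}u=\max_ju_j-\min_ju_j$. Every $z\in[0,1]^k$ with $\sum_jz_j\le r$ is a convex combination of indicators of sets of size at most $r$. All these sets have positive coefficients in (2.3). Hence

$$
W(u)\ge\sum_jz_j(u_j+\log\lambda)-C'.
$$

Take $z_j=\varrho$, except for $\varrho+\epsilon$ at a largest coordinate of $u$ and $\varrho-\epsilon$ at a smallest one. By (2.2), $2\ell(x)+\varrho x$ is bounded below. Thus

$$
2V(u)\ge\varrho k\log\lambda+\epsilon\operatorname{osc}u-C'.
$$

On the other hand, $2V(0)\le r\log\lambda+C'$. Since $2\ell(x)+sx$ is increasing, we also have $2V(-(\log\lambda)\mathbf 1)\le sk\log\lambda+C'$. Therefore

$$
\epsilon\operatorname{osc}u\le2\big(V(u)-V(u^*)\big)+C',
$$

where $u^*$ minimizes $V$. Convexity and integration by parts give $E_\mu[V-V(u^*)]\le E_\mu\langle\nabla V,u-u^*\rangle=k$. Consequently $\mu(\operatorname{osc}u\le C')\ge1/2$.

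**Step 2: their average is spread out.** Write $u=v+w\mathbf 1$ with $\sum_jv_j=0$, and fix $v$ with $\operatorname{osc}v\le C'$. Let $d=sk-r$. The conditional density of $w$ is proportional to $e^{-U(w)}$, where $U$ is convex and

$$
U'=-\frac d2+g_1-\frac{g_2}2,\qquad g_1(w)=\sum_{j\le k}g(v_j+w),\qquad g_2(w)=\sum_{i\le r}\frac1{1+\lambda\theta_ie^w}.
$$

Here the $\theta_i$ are the nonzero eigenvalues of $\Gamma\operatorname{diag}(e^{v_j})$, so $|\log\theta_i|\le C'$.

Define $w_\pm$ by $g_1(w_+)=1$ and $g_2(w_-)=3/4$. Then $w_+\ge-C'$ and $w_-\le-\log\lambda+C'$. For large $\lambda$, the interval $J=[w_-,w_+]$ has length $|J|\ge\frac12\log\lambda$, and

$$
U'(w_-)\le\tfrac14+e^{-|J|/10}-\tfrac38<0<-\tfrac14+1-\tfrac38\le U'(w_+).
$$

So the minimizer $w_0$ of $U$ lies in $J$.

By (2.2), $\int_Jg_1\le10$. A summand of $g_2$ that has value $x\le3/4$ at $w_-$ has integral $-\log(1-x)\le2x$ over $[w_-,\infty)$. Thus $\int_Jg_2\le3/2$, and

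$$
U(w)-U(w_0)\le|d||w-w_0|/2+11\qquad(w\in J).
$$

It follows that the conditional density of $w$ is everywhere at most $e^{12}/\min(|J|,1/|d|)$. A density bounded by $H$ has variance at least $1/(12H^2)$. By Step 1 and (2.4),

$$
\|f\|^2\ge e^{-2\omega_0}k^2\operatorname{Var}_\mu w\ge ck^2\min(\log\lambda,1/|d|)^2.
$$

**Step 3: the sampler takes short steps.** Given $(\beta,\sigma^2)$, the negative log density of $u_j$ has the increasing derivative

$$
g(x)+\frac{1-s}2-\frac{\beta_j^2}{2\sigma^2}e^{-x}.
$$

At its zero $x_0$, the last term has magnitude at least $(1-s)/2$. The derivative therefore has magnitude at least $(1-s)/4$ whenever $|x-x_0|\ge1$. Hence $\operatorname{Var}(u_j\mid\beta,\sigma^2)\le C$. Conditional independence gives $\|f-P_\tau f\|^2\le Ck$, which completes the proof. $\square$

If $r\le n$, such a design exists with $\lambda_X=\lambda$. Take an $r\times k$ Vandermonde matrix with distinct nodes, scale it to have norm $\sqrt\lambda$, and pad it with zeros.

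**Remark 1.** If $r<n$ or $y=0$, the design can be rotated so that $X^Ty=0$. For $s=r/k$, Proposition 3.1(c) then rules out a common $\gamma<1$ in (1.1), even when the integrable prefactor $M_0$ may depend arbitrarily on $X$.

**Remark 2.** The effect also appears in ordinary large-sample asymptotics. Let $p=k$ be fixed, let $X^TX=n\Gamma$, and let $y$ be i.i.d. centered normal noise. Then $\omega(X,y)$ is bounded in probability. By Proposition 3.2 and Theorem 1.2, $t(X,y)$ has order $\log^2n$ in probability if $s=r/k$, and is bounded in probability if $s\in(0,1)$ is irrational. Two copies of one standardized covariate, under the Dirichlet-Laplace prior with $a=1/2$, give the simplest slow example.

## 4. Upper bounds

### 4.1. Fixing the error variance

For fixed $\sigma^2$, let $R_\sigma$ be the operator of the chain $\tau\to\beta\to\tau'$, acting on mean-zero functions in $L^2(\Pi(d\tau\mid\sigma^2))$. It is positive and self-adjoint.

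**Proposition 4.1.** *If $\|R_\sigma\|\le1-1/t_0$ for every $\sigma^2\in G$, then $t(X,y)\le C(t_0+p/n)$.*

*Proof.* Let $f$ have mean zero. Put $\mathcal E=\|f\|^2-\|Pf\|^2$, $f_1=P_\beta f$ and $f_2=E[f_1\mid\tau]$. By (2.1) and the triangle inequality,

$$
\|f-f_1\|^2\le\mathcal E,\qquad\|f_1-P_\tau f_1\|^2\le\mathcal E,\qquad\|f_1-P_\sigma f_1\|^2\le2\mathcal E.
$$

Proposition A3 gives $\|f_1-f_2\|^2\le32(1+p/n)\mathcal E$. For $\sigma^2\in G$, (2.4) and the hypothesis give

$$
\begin{aligned}
\|f_2\|^2&\le e^{4\omega_0}\operatorname{Var}(f_2\mid\sigma^2)\le2e^{4\omega_0}\big\{\operatorname{Var}(f_1\mid\sigma^2)+E[(f_1-f_2)^2\mid\sigma^2]\big\}\\
&\le2e^{4\omega_0}E\big[t_0(f_1-P_\tau f_1)^2+(f_1-f_2)^2\mid\sigma^2\big].
\end{aligned}
$$

Integrate over $G$, and recall that $\Pi(G)\ge1/2$ and $t_0\ge1$. We get

$$
\|f\|^2=\|f-f_1\|^2+\|f_1-f_2\|^2+\|f_2\|^2\le C(t_0+p/n)\mathcal E.
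$$

The result follows from $1-\|P\|\ge(1-\|P\|^2)/2$. $\square$

### 4.2. Localization for $s<1$

Let $L=1+\inf_{z\in\mathbb R^p}E_\mu|u-z|_\infty$. The arithmetic of $s$ enters the upper bound through the following estimate.

**Proposition 4.2.** *If $s<1$, then*

$$
L\le C\min\left\{\frac{\log(2N)}\Delta,\ \log(2+\lambda_X)\right\}+C\log(2p).
$$

*Proof.* Let $M=I-(I+D_\tau^{1/2}X^TXD_\tau^{1/2})^{-1}$. Then $0\preceq M\preceq I$, $\operatorname{tr}M\le N$, and

$$
\partial_jV=g(u_j)-\frac s2+\frac{M_{jj}}2,\qquad\partial_i\partial_jW=1_{\{i=j\}}M_{jj}-M_{ij}^2. \tag{4.1}
$$

We begin with the bound involving $\lambda_X$. Since $0\le M_{jj}\le\lambda_Xe^{u_j}$, (2.2) shows that $\partial_jV\ge s/4$ for $u_j\ge C$, and that $\partial_jV\le-s/4$ for $u_j\le-C\log(2+\lambda_X)$. Hence $\mu(|u_j|>C\log(2+\lambda_X)+z)\le2e^{-sz/4}$ for $z\ge0$. A union bound gives $L\le C\log(2+\lambda_X)+C\log(2p)$.

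Now suppose $\Delta>0$. Let $u^*$ minimize $V$, and put $x=u-u^*$. For a set $S$ of size $k\ge1$, let $\partial_S$ be the derivative along its indicator vector $\mathbf 1_S$.

**Step 1: monotonicity.** The Hessian of $W$ has nonpositive off-diagonal entries. Its row sums $(M-M^2)_{jj}$ are nonnegative. Thus the vector $\nabla^2W\,\mathbf 1_S$ is nonnegative on $S$, is nonpositive off $S$, and has nonnegative sum. It follows that

$$
\partial_SW(u+v)\ge\partial_SW(u)\quad\text{if}\quad\min_Sv_j\ge\max\big(0,\max_{S^c}v_j\big). \tag{4.2}
$$

Here a maximum over the empty set is $-\infty$. Define

$$
w_S=\min_Sx_j-\max\big(1,\max_{S^c}x_j\big),\qquad g_S=\sum_{j\in S}g(u_j^*),\qquad\kappa(z)=\partial_SW(u^*+z\mathbf 1_S).
$$

The equation $\partial_SV(u^*)=0$ reads

$$
2g_S+\kappa(0)=sk. \tag{4.3}
$$

By (2.2), $|g(u_j^*\pm1)-g(u_j^*)|\ge g(u_j^*)/11$. Apply (4.2) at $u^*+z\mathbf 1_S$ with $v=x-z\mathbf 1_S$. This gives

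$$
\partial_SV(u)\ge\frac{g_S}{11}+\frac{\kappa(z)-\kappa(0)}2\qquad\text{whenever }w_S\ge z\ge0. \tag{4.4}
$$

**Step 2: integrality.** By (2.3), $\exp W(u^*+z\mathbf 1_S)$ is a polynomial in $e^z$ of degree at most $n$, with nonnegative coefficients. Thus $\kappa(z)$ and $\kappa'(z)$ are the mean and variance of a random variable with values in $\{0,\dots,n\}$. An integer-valued variable whose mean has fractional part $\theta$ has variance at least $\theta(1-\theta)$. Hence

$$
\kappa'(z)\ge\tfrac12\operatorname{dist}(\kappa(z),\mathbb Z).
$$

Let $d_0=\operatorname{dist}(\kappa(0),\mathbb Z)$ and $d_1=\kappa(1)-\kappa(0)$. Integration over $[0,1]$ gives $d_1\ge(d_0-d_1)/2$, so $d_1\ge d_0/3$. Since $\kappa(0)\in[0,n]$, (4.3) gives $\delta_k\le2g_S+d_0$. It also gives $g_S\ge sk/4$ when $k\ge2n/s$. By (4.4),

$$
\partial_SV\ge\frac{\delta_k}{22}\ \text{ on }\{w_S\ge1\},\qquad\partial_SV\ge\frac{sk}{44}\ \text{ on }\{w_S\ge0\}\text{ if }k\ge2n/s. \tag{4.5}
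$$

**Step 3: gaps between coordinates.** Moving $u$ by $z\mathbf 1_S$ increases $w_S$ by $z$. Disintegrating $\mu$ along these lines and using (4.5), we find

$$
E_\mu[w_S\mid w_S>0]\le1+22/\delta_k.
$$

For $k\ge2n/s$, the same conditional mean is at most $44/(sk)$.

For each $k$, the events $\{w_S>0\}$ with $|S|=k$ are disjoint. Summing successive gaps between the ordered coordinates gives

$$
\max\big(1,\max_jx_j\big)=1+\sum_{S\ne\emptyset}\max(w_S,0).
$$

The argument applies equally to $-x$, with $-\partial_SV$ and $\kappa(0)-\kappa(-z)$ in (4.4). With $k_1=\min(p,\lfloor2n/s\rfloor)\le2N/s$, we conclude that

$$
E_\mu|x|_\infty\le C\sum_{k\le k_1}(1+\delta_k^{-1})+C\log(2p). \tag{4.6}
$$

**Step 4: summation.** Let $r_k$ be a point of $\{0,\dots,n\}$ nearest to $sk$, and put $\varepsilon_k=sk-r_k$. The sequence $r_k$ is nondecreasing. Hence, for $0\le j<k\le p$,

$$
|\varepsilon_k-\varepsilon_j|\ge\delta_{k-j}\ge\Delta.
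$$

As $\varepsilon_0=0$ and $\delta_k=|\varepsilon_k|$, this spacing gives $\sum_{k\le k_1}\delta_k^{-1}\le2(1+\log k_1)/\Delta$. Moreover, $\varepsilon_0,\dots,\varepsilon_N$ lie in $[-1/2,1/2]$, so

$$
N\Delta\le1. \tag{4.7}
$$

Substituting these two bounds in (4.6) finishes the proof. $\square$

### 4.3. Isoperimetry and conductance for $s<1$

Let $\mathsf h$ be the Euclidean Cheeger constant of $\mu$. Let $C_\mu$ be the best constant in $\operatorname{Var}_\mu f\le C_\mu E_\mu|\nabla f|^2$. We use two published results.

- **(I)** A log-concave probability measure on a cube of side $D$ satisfies $E|f-Ef|\le C_0D\,E|\nabla f|_1$ for smooth $f$, with $C_0$ universal. This is the functional form, for the norm $|\cdot|_\infty$, of the isoperimetric inequality of Dyer and Frieze (1991).
- **(II)** For a log-concave probability measure, the quantities $1/\mathsf h$, $\sqrt{C_\mu}$ and $\sup_FE_\mu|F-E_\mu F|$ agree up to universal factors. The supremum is over 1-Lipschitz $F$ (Milman, 2009). In particular, all three are finite.

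The next proof uses semigroup smoothing, in the manner of Ledoux (1994), to replace the dimension $p$ by $N$ in the leading term.

**Proposition 4.3.** *If $s<1$, then $\mathsf h^{-2}\le C(NL^2+L\sqrt p)$.*

*Proof.* In this proof, expectations and norms refer to $\mu$. Let $\mathcal L=\sum_j\partial_j^2-\nabla V\cdot\nabla$. For $f\in C_c^\infty$, write $f_j$ and $f_{jj}$ for its partial derivatives. The integrated Bochner identity and (2.2) give

$$
\|\mathcal Lf\|^2=E\sum_{i,j}(\partial_i\partial_jf)^2+E[\nabla f^T\,\nabla^2V\,\nabla f]\ge\sum_jE\big[f_{jj}^2+g(u_j)f_j^2/10\big].
$$

Integration by parts gives $E[|f_j|\partial_jV]\ge-E|f_{jj}|$. By (4.1),

$$
\frac s2E|f_j|\le E[g(u_j)|f_j|]+\frac12E[M_{jj}|f_j|]+E|f_{jj}|.
$$

Now $\sum_jM_{jj}^2\le N$, and $E\partial_jV=0$ implies $Eg(u_j)\le s/2$. Summing over $j$ and using the Cauchy-Schwarz inequality, we obtain

$$
E|\nabla f|_1\le C\big(\sqrt N\,\|\nabla f\|+\sqrt p\,\|\mathcal Lf\|\big). \tag{4.8}
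$$

Fix $\eta\in(0,1/2]$. By Markov's inequality, some cube of side $2L/\eta$ has mass at least $1-\eta$. Let $\bar f$ be the conditional mean of $f$ on this cube. Then $\|f-\bar f\|^2\le3\operatorname{Var}f\le3C_\mu\|\nabla f\|^2$. Apply (I) on the cube and the Cauchy-Schwarz inequality outside it. Together with (4.8), this gives

$$
E|f-Ef|\le2E|f-\bar f|\le\Big(\frac{CL\sqrt N}\eta+4\sqrt{\eta C_\mu}\Big)\|\nabla f\|+\frac{CL\sqrt p}\eta\|\mathcal Lf\|. \tag{4.9}
$$

The inequality extends to the domain of the self-adjoint operator $\mathcal L$, for which $C_c^\infty$ is a core.

Let $F$ be 1-Lipschitz, and take $f=e^{z\mathcal L}F$ with $z=L\sqrt p$. The spectral theorem gives $\|F-f\|\le\sqrt z$, $\|\nabla f\|\le1$ and $\|\mathcal Lf\|\le1/\sqrt z$. By (II) and (4.9),

$$
\sqrt{C_\mu}\le\frac C\eta\big(L\sqrt N+\sqrt z\big)+C_1\sqrt{\eta C_\mu},
$$

with $C_1$ universal. Choose $\eta$ so that $C_1\sqrt\eta\le1/2$, absorb the last term, and apply (II) again. $\square$

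**Proposition 4.4.** *If $s<1$, then $t(X,y)\le C(NL^2+p/n)$.*

*Proof.* Fix $\sigma^2\in G$ and put $\zeta=D_\tau^{-1/2}\beta/\sigma$. Given $u$, this vector is normal, with covariance $I-M\preceq I$ and with $|E\zeta|^2\le4\omega_0$. Consider the law of $\beta$ as a family indexed by $u$. Its score in the direction $\theta$ is $\frac12\sum_j\theta_j(\zeta_j^2-E\zeta_j^2)$. The variance formula for a normal quadratic form bounds the Fisher information by $(\frac12+4\omega_0)|\theta|^2$.

Integrating along a segment shows that

$$
\|R_\sigma(u,\cdot)-R_\sigma(u',\cdot)\|_{TV}\le\tfrac12\qquad\text{if }|u-u'|\le\epsilon:=(1+4\omega_0)^{-1/2}.
$$

We now apply the standard conductance argument. Write $\pi=\Pi(du\mid\sigma^2)$. For a measurable set $B$, define

$$
B_1=\{u\in B:R_\sigma(u,B^c)<\tfrac14\},\qquad B_2=\{u\in B^c:R_\sigma(u,B)<\tfrac14\},
$$

and let $B_3=(B_1\cup B_2)^c$. The sets $B_1$ and $B_2$ are at distance at least $\epsilon$. Hence $\mu(B_3)\ge\epsilon\mathsf h\min\{\mu(B_1),\mu(B_2)\}$. By (2.4),

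$$
\min\{\pi(B),\pi(B^c)\}\le C(1+\mathsf h^{-1})\pi(B_3).
$$

Reversibility gives $\int_BR_\sigma(u,B^c)\,\pi(du)\ge\pi(B_3)/8$. So the conductance is at least $c/(1+\mathsf h^{-1})$.

The spectral gap of a reversible chain is at least a universal multiple of its squared conductance (Lawler and Sokal, 1988). Thus Proposition 4.1 applies with $t_0=C(1+\mathsf h^{-2})$. The result follows from Proposition 4.3, since $L\sqrt p\le NL^2+p/N$ and $p/N\le1+p/n$. $\square$

### 4.4. Drift and minorization for $s\ge1$

In this range, we remove $\lambda_X$ from the argument of Pal and Khare by giving the negative powers weights adapted to the design.

**Proposition 4.5.** *If $s\ge1$, then $t(X,y)$ is bounded by a constant depending only on $p,a,b,\alpha,\omega_0$.*

*Proof.* By Proposition 4.1, it suffices to treat $R_\sigma$ for $\sigma^2\in G$. Dividing $\beta$ and $y$ by $\sigma$, we may take $\sigma=1$ and $|\hat y|^2\le4\omega_0$.

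For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,a,b$, such that

$$
E[\tau_j\mid\beta]\le\epsilon\beta_j^2+C_\epsilon,\qquad E[\tau_j^{-1/4}\mid\beta]\le\epsilon|\beta_j|^{-1/2}+C_\epsilon. \tag{4.10}
$$

The first inequality is (3.11) and (4.20) of Pal and Khare (2014). Their calculations (3.12) and (4.21), with exponent $\delta=1/2$, give

$$
E[\tau_j^{-1/4}\mid\beta]\le|\beta_j|^{-1/2}\,x^{1/4}K_{\vartheta-1/4}(x)/K_\vartheta(x).
$$

Here $K$ is the modified Bessel function of the second kind. The pair $(\vartheta,x)$ is $(a-\frac12,\sqrt{2b}|\beta_j|)$ for the Normal-Gamma model and $(a-1,\sqrt{2|\beta_j|})$ for the Dirichlet-Laplace model. Since $\vartheta\ge0$, the small-argument asymptotics give $x^{1/4}K_{\vartheta-1/4}(x)/K_\vartheta(x)\to0$ as $x\to0$. The Bessel ratio tends to $1$ at infinity. This proves the second inequality in (4.10).

**Drift condition.** Let $A=X^TX+I$ and $v_j=(A^{-1})_{jj}\le1$, and define

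$$
Z(\tau)=\sum_j\big\{(v_j/\tau_j)^{1/4}+\tau_j\big\}.
$$

A positive semidefinite matrix is dominated by its trace times the identity. Applying this to $A^{-1/2}D_\tau^{-1}A^{-1/2}$ gives

$$
A_\tau\preceq\Big(1+\sum_iv_i/\tau_i\Big)A. \tag{4.11}
$$

In particular, $\operatorname{Var}(\beta_j\mid\tau)\ge v_j/(1+\sum_iv_i/\tau_i)$. Any normal variable $Y$ satisfies $E|Y|^{-1/2}\le C(\operatorname{Var}Y)^{-1/4}$ (Pal and Khare, 2014, Proposition A1). Hence

$$
E[(v_j/\beta_j^2)^{1/4}\mid\tau]\le C(1+Z(\tau)),\qquad E[\beta_j^2\mid\tau]\le(1+4\omega_0)\tau_j.
$$

Take $\epsilon$ in (4.10) to be a small multiple of $1/p$. Then $E[Z(\tau')\mid\tau]\le Z(\tau)/2+\varphi$, where $\varphi$ depends only on $p,a,b,\omega_0$.

**Minorization condition.** Let $d=1+4\varphi$. On $\{Z\le d\}$ we have $A/d\preceq A_\tau\preceq(1+d^4)A$, by (4.11). Therefore

$$
(\beta-\bar\beta)^TA_\tau(\beta-\bar\beta)\le2(1+d^4)\beta^TA\beta+8\omega_0.
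$$

On this set, the density of $\beta$ given $\tau$ is at least $e^{-4\omega_0}\{2d(1+d^4)\}^{-p/2}$ times the $N_p(0,\{2(1+d^4)A\}^{-1})$ density. Drawing $\tau'$ gives a minorization for $R_\sigma$ with the same constant.

Theorem 12 of Rosenthal (1995) now gives a total variation bound of order $(1+Z(\tau))\gamma^m$. The rate $\gamma<1$ depends only on the drift and minorization constants. The drift condition makes $Z$ integrable, so Proposition A2 gives $\|R_\sigma\|\le\gamma$. $\square$

### 4.5. Proofs of the main results

*Proof of Theorem 1.2.* Since $\log(2p)\le2\log(2N)+\log(1+p/N^2)$, we have

$$
N\log^2(2p)\le C\big(N\log^2(2N)+p/n\big).
$$

Both upper bounds now follow from Propositions 4.2 and 4.4, and from $\Delta\le1$.

In the lower bound of (i), the term $p/n$ is supplied by (3.1). If $q=1$, then $q/\Delta^2=\min(s,1-s)^{-2}$ is a constant, and it suffices that $t\ge1$. If $q>1$, write $\Delta=|sq-r|$ with $0\le r\le n$. Then $\Delta<\delta_1=\min(s,1-s)$, which forces $1\le r<q$. Apply Propositions 3.1 and 3.2 with $k=q$ and $y=0$, and let $\lambda\to\infty$.

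For the lower bound in (ii), write $s=r/k$ with $k$ as large as possible subject to $r\le n$ and $k\le p$. Then $k\ge\frac12\min(p,n/s)\ge N/2$. Apply the same propositions with $\lambda_X=\lambda=\Lambda$. $\square$

*Proof of Theorem 1.1.* Take $\omega_0=\nu|y|^2/(2\xi)$, so that $\omega(X,y)\le\omega_0$ for every $X$. If $s\ge1$, then $s\notin\mathcal F_{n,p}$ and Proposition 4.5 applies. If $s<1$ and $s\notin\mathcal F_{n,p}$, then $\Delta>0$ and Theorem 1.2(i) applies.

If $s\in\mathcal F_{n,p}$, Theorem 1.2(ii) bounds both suprema by a multiple of $\log^2\Lambda$ for large $\Lambda$. Propositions 3.1(a), 3.1(b) and 3.2 hold for the given $y$, and they provide the matching lower bounds. $\square$

*Proof of Corollary 1.3.* Note that $\iota(s)=\iota(a)$. When $n=p$, we have $\delta_k=\operatorname{dist}(sk,\mathbb Z)$ for $k\le p$. If $\eta>\iota(s)$, then $\Delta\ge c_\eta p^{1-\eta}$. Theorem 1.2(i) then bounds the upper limit by $2\eta-1$.

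If $1<\eta<\iota(s)$, infinitely many $k$ satisfy $\operatorname{dist}(sk,\mathbb Z)<k^{1-\eta}$. For each such $k$, let $k'\le k$ minimize this distance. Then $k'$ satisfies the same inequality, and $k'\to\infty$ because $s$ is irrational. Taking $n=p=k'$ gives $q=p$ and $t^*_{p,p}(\infty)\ge cp^{2\eta-1}$. This proves the first assertion.

Finally, let $\iota(s)=2$ and let $n,p$ be arbitrary. Since $\Delta\le1/2$, we have $q\le2N/s$. By (4.7), $c_\epsilon q^{-1-\epsilon}\le\Delta\le1/N$. Hence $q=N^{1+o(1)}$ and $\Delta=N^{-1+o(1)}$, uniformly as $N\to\infty$, and $\Delta$ is bounded below when $N$ is bounded. Theorem 1.2(i) gives the second assertion. $\square$

## 5. Discussion

For a fixed response and fixed dimensions, Theorem 1.1 identifies the best possible dependence of the $L^2$ rate on the norm of the design. Growth exponential in a power of $\lambda_X$ can always be reduced to $\log^2\lambda_X$. It can be removed altogether exactly when $s\notin\mathcal F_{n,p}$.

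The results have three limitations.

- The upper bounds are stated in $L^2$. They do not control the burn-in from an arbitrary point.
- Our constants grow exponentially with $\omega_0$. The upper bounds therefore say little when the signal grows with the dimension. The lower bounds remain valid for any larger class of data.
- The exponent in Corollary 1.3 requires designs of very large norm. For $n=p$ and $\lambda_X$ polynomial in $p$, Theorem 1.2(ii) gives the much smaller bound $O(p\log^2p)$.

We have not determined $t^*_{n,p}(\Lambda)$ when $\Lambda$ and the dimensions grow together. Nor have we closed the factor $N\log^2(2N)/q$ between the leading terms in Theorem 1.2(i).

## Appendix: Auxiliary results

**Proposition A1.** *If $s<1$, then $g>0$ and $g'\ge g/10$ in both models.*

*Proof.* In the Normal-Gamma model, $g(x)=be^x$.

In the Dirichlet-Laplace model, rescaling $\tau_j$ only translates $g$. We may therefore give $\psi_j$ and $T_j$ unit rates. Then

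$$
e^{-\ell(x)}\propto e^{ax/2}\int_0^\infty v^{a-3}\exp(-e^{x/2}v-v^{-2})\,dv.
$$

Let $Y>0$ have density proportional to $z^{a-3}\exp(-z-e^x/z^2)$. Differentiation gives $g=EY/2$ and $g'=(EY-\operatorname{Var}Y)/4$. It suffices to show that $\operatorname{Var}Y\le\frac45EY$.

Put $\Phi(z)=z+2-a-2e^x/z^2$, and let $z_0$ be its positive zero. Since $2e^x/z_0^2=z_0+2-a\ge z_0+1$,

$$
(z-z_0)\Phi(z)\ge(z-z_0)^2\Big(1+\frac{z_0+1}z\Big).
$$

Integration by parts gives $E[\Phi(Y)h(Y)]=E[Yh'(Y)]$ for polynomials $h$. Let $H=E(Y-z_0)^2$. Taking $h(z)=z-z_0$ gives

$$
(z_0+1)E[(Y-z_0)^2/Y]\le EY-H.
$$

In particular, $H\le EY$. Next take $h(z)=z(z-z_0)$, and use $z(2z-z_0)\le2(z-z_0)^2+3z_0z$. This gives

$$
E[(Y-z_0)^2Y]\le H+3z_0EY\le3(z_0+1)EY.
$$

By the Cauchy-Schwarz inequality, $H^2\le3(EY-H)EY$. Therefore

$$
\operatorname{Var}Y\le H\le\tfrac12(\sqrt{21}-3)\,EY<\tfrac45EY.\qquad\square
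$$

**Proposition A2.** *Let $R$ be a positive self-adjoint contraction. If $\langle h,R^mh\rangle=O(\gamma^m)$ for every $h$ in a dense set, then $\|R\|\le\gamma$.*

*Proof.* The spectral measure of each such $h$ has no mass in $(\gamma,1]$. The spectral projection on that interval therefore vanishes on a dense set. $\square$

**Proposition A3.** *Every $f=f(\tau,\sigma^2)$ in $L^2(\Pi)$ satisfies*

$$
\|f-E[f\mid\tau]\|^2\le16(1+p/n)\|f-P_\sigma f\|^2.
$$

*Proof.* Fix $\tau$. The chain $\sigma^2\to\beta\to\sigma'^2$ has a positive self-adjoint operator, and its Dirichlet form is $E[(f-P_\sigma f)^2\mid\tau]$. Its transition can be written as

$$
\sigma'^2=\frac{Q_\tau+\sigma^2\chi^2_p}{\chi^2_{2\nu+p}},
$$

with independent chi-squared variables. Drive two copies of the chain by the same variables. Their expected distance in the metric $|x-x'|^{1/4}$ is multiplied at each step by

$$
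\rho=\frac{\Gamma(\frac p2+\frac14)\,\Gamma(\nu+\frac p2-\frac14)}{\Gamma(\frac p2)\,\Gamma(\nu+\frac p2)}\le\exp\left(-\frac{\nu-1/4}{4(\nu+p/2)}\right)\le\exp\left(-\frac n{8(n+p)}\right).
$$

Here we used $(\log\Gamma)''(x)\ge1/x$ and $\nu>n/2\ge1/2$.

The stationary law has a finite moment of order $1/4$. Proposition A2, applied to bounded mean-zero Lipschitz functions, shows that the spectral gap is at least $1-\rho\ge n/(16(n+p))$. Averaging over $\tau$ completes the proof. $\square$
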